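# The Minimax Competitive Difference of Online Convex Optimization with Ramp Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the cost of optimizing online with lookahead $W$ when ramp constraints make it take $\tau$ steps to cross a box of actions. For convex costs, the guarantee of Badiei, Li and Wierman for Averaging Fixed Horizon Control (AFHC) gives at best a per-step loss of order $\tau/W$. We show that executing only half of each plan achieves order $1/W+\tau^2/W^2$, without strong convexity, when the costs are separable or smoothly coupled. This is one case of a single bound that also covers nonsmooth coupling and strong convexity. On a cube with equal ramp limits, we match that bound against all randomized online algorithms, up to absolute constants in the prefactor and in one exponent. We also prove that AFHC can be suboptimal by a factor of order $\sqrt W$.**

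## I. Introduction

Online convex optimization (OCO) asks a learner to choose actions $x_1,\dots,x_T$ from a convex set while convex costs $c_1,\dots,c_T$ are disclosed over time. In many physical systems each coordinate of the action can change only by a limited amount per step. The output of a generator is the standard example. Under such *ramp constraints* a poor position takes time to correct, so forecasts are valuable.

Badiei, Li and Wierman [1] introduced this problem with a perfect lookahead of $W$ steps. Their main theorem bounds the *competitive difference* of AFHC, that is, its excess cost over the best feasible trajectory in hindsight, in terms of the largest ramp multiplier. Their lower bounds concern an unbounded action space and a restricted class of algorithms.

A bounded action space has a second time scale: the number $\tau$ of steps needed to cross it. We ask how the best achievable competitive difference depends jointly on $W$, $\tau$ and the regularity of the costs.

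*Contributions of this paper:* We prove an upper bound (Theorem 1) for an algorithm that plans $W$ steps, executes half of them, and needs no knowledge of the cost parameters. For smooth or separable costs it improves the worst-case form of [1, Theorem 1] by a factor of up to $\tau$ in the convex case, and up to $\tau^2$ in the strongly convex case. The convex improvement cannot be obtained by analyzing AFHC more carefully (Theorem 2), and it can fail on action sets other than boxes (Theorem 3). Finally, we prove a matching lower bound for all online algorithms (Theorem 4).

*Related literature:* AFHC was proposed in [2] for problems with switching costs. The algorithm we analyze is not new. It is the limited-commitment building block of Committed Horizon Control, due to Chen et al. [3], who studied switching costs and noisy predictions.

Regret that decays exponentially in $W$ is known for smooth, strongly convex costs with quadratic switching costs [4] or unconstrained linear dynamics [5]. The closest later work is that of Lin et al. [6]. They extend such bounds to constrained systems, assuming regularity of the active constraints and terminal targets near the offline optimum. They also show by example that exponential decay of perturbations can fail. We assume nothing about the active constraints. Shi et al. [7] optimize competitive ratios over affine policies for ramp-constrained problems with linear costs. Wang et al. [8] study static regret under a budget on total movement.

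Our proofs borrow three ideas. Swapping the ends of two optimal paths is classical, as in the crossing argument of [9]. The squared interpolation weights in Lemma 3 are modeled on IMS localization [10]. The rigid zigzag in the first of our three hard instances is in the spirit of the negative example in [6].

## II. Problem Formulation

Actions lie in a box $\mathscr X=\prod_{i=1}^N[\underline x^i,\bar x^i]$, and $x_0\in\mathscr X$ is given. A path is *feasible* if it stays in $\mathscr X$ and satisfies

$$-\underline X^i\le x_t^i-x_{t-1}^i\le\bar X^i .\tag{1}$$

The learner chooses $x_t$ knowing the costs up to $c_{t+W-1}$.

Let $D$ be the longest side of $\mathscr X$, let $X=\min_i\min\{\underline X^i,\bar X^i\}>0$, and put $\tau=D/X$. We assume $\tau\ge1$, since otherwise (1) is vacuous. In the *symmetric setting*, $\mathscr X$ is a cube, all ramp limits equal $X$, and $\tau\ge4$.

**Definition 1.** *For $Z>0$, $L\in[0,\infty]$ and $\sigma\ge0$, the class $\mathscr C(Z,L,\sigma)$ consists of the functions $c:\mathscr X\to\mathbb R$ such that*

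1. *$|c(x)-c(y)|\le Z\|x-y\|_1$;*
2. *$c-\frac\sigma2\|\cdot\|_2^2$ is convex;*
3. *$c(x)=\sum_if^i(x^i)+h(x)$, where the $f^i$ and $h$ are convex and $\nabla h$ is $L$-Lipschitz in the Euclidean norm.*

*Condition 3 is dropped when $L=\infty$.*

Condition 1 corresponds to the gradient bound of [1]. The parameter $L$ measures only the coupling between coordinates, and the $f^i$ may be nonsmooth. When $N=1$ we therefore always take $L=0$. Comparing slopes at the two ends of a longest side shows that the class is empty unless $\sigma D\le2Z$, which we assume.

### A. Performance measures

Let $C_{\rm online}=\sum_{t=1}^Tc_t(x_t)$, and let $C_{\rm offline}$ be the least cost of a feasible path from $x_0$.

**Definition 2.** *The competitive difference of an algorithm on a class is the supremum of $\mathbb E[C_{\rm online}]-C_{\rm offline}$ over fixed sequences of costs from that class. The expectation is over the algorithm's randomness.*

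Our bounds are expressed through $\ell=L+Z/D$ and

$$P=\min\Big\{\frac{ZD}W,\frac{Z^2}{\sigma W^2}\Big\},\quad
Q=\min\Big\{ZD,\frac{ZD\tau}W,\frac{\ell D^2\tau^2}{W^2},\frac{Z^2\tau^2}{\sigma W^2}\Big\},\quad
\rho=\frac W\tau\sqrt{\frac\sigma\ell},\tag{2}$$

with $1/0=\infty$ and $1/\infty=0$. Note that $Q\le\tau^2P$.

The letter $K$ denotes a positive absolute constant that may change between occurrences. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ when this holds in both directions.

## III. An online algorithm

On a centered cube with a long horizon, Theorem 1 of [1] bounds the competitive difference of AFHC by quantities of order

$$\frac{\gamma NDT}{W}\qquad\text{and, if }\sigma>0,\qquad\frac{\gamma^2NT}{\sigma W^2},\tag{3}$$

where $\gamma$ is the largest ramp multiplier.

With the estimate $\gamma\le WZ$ from [1], neither quantity decays with $W$. Moreover, when $W\ge\tau$, a cost with slopes of order $Z$ that drives the action across the cube forces $\gamma\gtrsim Z\tau$. So the best worst-case guarantees that (3) can give are of order $NZDT\tau/W$ and $NTZ^2\tau^2/(\sigma W^2)$.

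### A. Defining Fixed Horizon Control with limited commitment

Fixed Horizon Control (FHC) optimizes over consecutive windows of $W$ steps and executes each plan in full. AFHC averages the $W$ copies of FHC obtained by shifting the window boundaries.

The variant FHC($v$) of [3] executes only $v$ steps of each plan. We take $v=\lceil W/2\rceil$. For $s=0,v,2v,\dots$, the algorithm finds any feasible path $u$ with $u_s=x_s$ that minimizes

$$\sum_{t=s+1}^{\min\{s+W,T\}}c_t(u_t).$$

It then plays $u_{s+1},\dots,u_{\min\{s+v,T\}}$.

### B. Analyzing Fixed Horizon Control with limited commitment

*1) Upper bounds on the competitive difference:* The following is our main result. All proofs are in the Appendix.

**Theorem 1.** *For all $T,W\ge1$ and all costs in $\mathscr C(Z,L,\sigma)$,*

$$C_{\mathrm{FHC}(v)}-C_{\rm offline}\le KNT\big(P+Qe^{-\rho/K}\big).\tag{4}$$

*In addition, with explicit constants,*

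$$C_{\mathrm{FHC}(v)}-C_{\rm offline}\le NT\Big(\frac{2ZD}{W}+256\,(ZD+LD^2)\frac{\lceil\tau\rceil^2}{W^2}\Big).\tag{5}$$

We make three comments.

First, suppose the costs are separable or, more generally, $LD\lesssim Z$. For $W\ge\tau$, the bound (5) improves on the convex bound in (3) by a factor of order $\min\{\tau,W/\tau\}$. Once $W\ge\tau^2$, the ramp limit disappears from the rate.

Second, suppose $\sigma>0$ and $L<\infty$. Since $Q\le\tau^2P$, the ramp limit disappears once $W\ge2K\tau\sqrt{\ell/\sigma}\log\tau$. The bound is then $O(NTZ^2/(\sigma W^2))$, a factor $\tau^2$ below the strongly convex bound in (3).

Third, the gain has a geometric source. A coordinate cannot move in one direction at full speed for more than $\tau$ steps, so it must regularly slow down or turn. At such a moment two nearby paths can trade places while their sum hardly changes. The proof combines about $W/\tau$ of these small trades to swap the online plan with an optimal continuation.

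*2) Lower bounds on the competitive difference:* AFHC does not share this improvement, even on linear costs.

**Theorem 2.** *In the symmetric setting with $W\ge\tau$ and $T\ge4\tau$, there are linear costs in $\mathscr C(Z,0,0)$ for which*

$$C_{\rm AFHC}-C_{\rm offline}\gtrsim NZDT\,\frac\tau W .$$

For $W\asymp\tau^2$, AFHC is thus worse than FHC($v$) by a factor of order $\sqrt W$. There is no conflict with the near-optimality statement in [1], which concerns $\mathscr X=\mathbb R^N$.

### C. Beyond Box Constraints

On a general convex set the rate $\tau/W$ still holds, and separability need not improve it.

**Theorem 3.** *Let $\mathscr X$ be compact and convex, with $\ell_\infty$-diameter $D$ and $\ell_1$-diameter $D_1$. On $\mathscr C(Z,\infty,0)$, FHC($v$) has competitive difference at most $4ZD_1T\lceil\tau\rceil/W$.*

*Conversely, let $\mathscr X=\{x\in[-D/2,D/2]^3:2x^3=x^1-x^2\}$, with all ramp limits equal to $X$, $\tau\ge4$ and $T\ge8\max\{W,\tau\}$. Then every online algorithm has competitive difference $\gtrsim ZDT\min\{1,\tau/W\}$ on separable convex costs with slopes at most $Z$ in absolute value.*

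## IV. A General Lower Bound

The next result places no restriction on the algorithm's memory, computation or use of randomness.

**Theorem 4.** *Consider the symmetric setting with $\sigma D\le Z/2$ and $T\ge8\max\{W,\tau\}$. Every online algorithm has competitive difference on $\mathscr C(Z,L,\sigma)$ at least*

$$\frac1K\,NT\big(P+Qe^{-K\rho}\big).\tag{6}$$

*The costs used in the proof are differentiable.*

The bounds (4) and (6) differ only in their absolute constants. In particular, they determine the minimax competitive difference up to a constant factor in each case of Table I.

*Table I: Minimax competitive difference divided by $NT$, for $W\ge\tau$.*

| Costs | Order |
|---|---|
| Convex, separable | $ZD\,(1/W+\tau^2/W^2)$ |
| Convex, $L$-smooth coupling | $\min\{ZD\tau/W,\ ZD/W+(ZD+LD^2)\tau^2/W^2\}$ |
| Convex, arbitrary coupling, $N\ge2$ | $ZD\tau/W$ |
| Strongly convex, arbitrary coupling, $N\ge2$ | $\min\{ZD\tau/W,\ Z^2\tau^2/(\sigma W^2)\}$ |
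| Strongly convex, $W\ge K\tau\sqrt{\ell/\sigma}\log\tau$ | $\min\{ZD/W,\ Z^2/(\sigma W^2)\}$ |

The first and third rows show that one dimension and two dimensions have different rates. A single coordinate must bring its ramp multiplier through zero in order to turn. Two coupled coordinates can pass a large multiplier back and forth, each turning while the other carries it.

## V. A Case Study: Economic Dispatch

We apply Theorem 1 analytically to the dispatch objective of [1], for $N$ generators with a common operating range $D$:

$$c_t(x)=\sum_if^i(x^i)+\eta\Big(\hat d_t-\sum_ix^i\Big)^2 .$$

Here $\hat d_t$ is the residual demand. The generation costs $f^i$ may be any Lipschitz convex functions, including piecewise linear ones.

The coupling has $L=2\eta N$. Between the lowest and highest corners of the cube, each one-sided partial derivative increases by at least $2\eta ND$. Hence $LD\le2Z$ for every $\eta$, and (5) gives

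$$C_{\mathrm{FHC}(v)}-C_{\rm offline}\le NZDT\Big(\frac2W+768\,\frac{\lceil\tau\rceil^2}{W^2}\Big).$$

If the dispatch interval is shortened while the physical ramping time and forecast horizon stay fixed, then $1/W\to0$ and $\tau/W$ is unchanged. In this limit the guarantee on the average excess cost falls with the square of the forecast horizon.

## VI. Conclusion

We have characterized the value of lookahead under ramp constraints on a cube. It depends on the smoothness of the coupling between coordinates, and executing half of each plan attains the optimal order.

Some questions remain. The constants in the exponents of (4) and (6) do not match. Our upper bound allows unequal sides and ramp limits but uses only the worst of them, and we do not claim it is sharp in that case. We have not addressed unbounded action spaces or noisy forecasts.

## VII. Appendix

### A. Proof of Theorem 1

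For a path $u$ on an integer interval $[s,s']$, write $C(u)=\sum_{t=s+1}^{s'}c_t(u_t)$. Put $m=4\lceil\tau\rceil$, so that $4\tau\le m\le8\tau$. Given feasible paths $u,u'$ and $\epsilon\in(0,1]$, define

$$w=\frac{u+u'}2,\qquad d=\frac{u'-u}2,\qquad p=w-\epsilon d,\qquad q=w+\epsilon d .$$

The paths $w,p,q$ are feasible, and $|d_t^i|\le D/2$. We first swap $p$ and $q$ in a single coordinate.

**Lemma 1.** *Let $u,u'$ be feasible paths of one coordinate on $[0,m]$. There are feasible paths $p',q'$, lying between $p$ and $q$ at all times, such that $(p'_0,q'_0)=(p_0,q_0)$, $(p'_m,q'_m)=(q_m,p_m)$, and*

$$\sum_{t=1}^m|p'_t+q'_t-2w_t|\le2\delta+\frac{8\delta^2}X\tag{7}$$

*with $\delta=\epsilon\max_{1\le t\le m}|d_t|$. If $\epsilon\le1/3$, they can be chosen so that (7) also holds with $\delta=2\epsilon\min_{1\le t\le m}|d_t|$.*

*Proof.* Let $[-a,b]$ be the set of allowed increments, so that $a,b\ge X$.

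We use the following splice. Suppose a sequence $y$ with increments in $[-a,b]$ runs from $p_s$ at time $s$ to $q_{s'}$ at time $s'>s$. Follow $p$ until $s$, then $\operatorname{med}(p,q,y)$ until $s'$, and then $q$. The median is monotone and commutes with adding a constant, so the result has increments in $[-a,b]$. It lies between $p$ and $q$, and is therefore feasible. The same construction leads from $q$ to $p$.

Let $k=\max\{2,\lceil4\delta/X\rceil\}\le2\lceil\tau\rceil$, and put $\phi(s)=w_{s+k}-w_s$ for $1\le s\le m-k$. We claim that some $\phi(s)$ lies in $I=[-ka/2,kb/2]$.

Consecutive values of $\phi$ differ by at most $a+b$, which is at most the length of $I$. So if the claim fails, all values lie on the same side of $I$. Let $J=\lceil2\tau/k\rceil$. Then $Jk<2\tau+k\le m$, and summing $\phi(1),\phi(1+k),\dots,\phi(1+(J-1)k)$ gives

$$|w_{1+Jk}-w_1|>JkX/2\ge D,$$

a contradiction.

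Take $s$ with $\phi(s)\in I$. Both $q_{s+k}-p_s$ and $p_{s+k}-q_s$ are within $2\delta\le kX/2$ of $\phi(s)$, so they lie in $[-ka,kb]$. We may therefore splice with the two linear interpolations on $[s,s+k]$. At most $k-1\le1+4\delta/X$ terms of (7) are nonzero, and each is at most $2\delta$. This proves (7).

Now let $\epsilon\le1/3$. If $\max|d_t|\le2\min|d_t|$, the last assertion follows from the first. Otherwise let $s<s'$ be times in $[1,m]$ at which the two extremes of $|d_t|$ occur, in either order. Put

$$\beta=\epsilon\,\frac{d_{s'}+d_s}{d_{s'}-d_s},\qquad e_t=-\epsilon d_s+\beta(d_t-d_s).$$

Then $|\beta|\le3\epsilon\le1$, $e_s=-\epsilon d_s$ and $e_{s'}=\epsilon d_{s'}$. The sequences $w\pm e$ have the same increments as the feasible paths $w\pm\beta d$, so we may splice with them. The two medians are $w\pm\operatorname{med}(-\epsilon d,\epsilon d,e)$, and the left side of (7) is zero. ∎

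Since the constraints are coordinatewise, we can apply Lemma 1 to each coordinate of two vector paths on a block of $m$ steps. Let

$$\Delta=C(p')+C(q')-C(u)-C(u').$$

**Lemma 2.** *We have*

$$\Delta\le N\min\Big\{mZD\epsilon,\ \frac{mZ^2\epsilon^2}\sigma,\ ZD\epsilon+\frac{m\ell D^2\epsilon^2}2\Big\}.\tag{8}$$

*If $\epsilon^2\le\sigma/(32\ell)$, then also*

$$\Delta\le N\min\Big\{2ZD\epsilon,\ \frac{8Z^2\epsilon^2}{\sigma m}\Big\}.\tag{9}$$

*Proof.* We omit the time index in pointwise statements. Conditions 1 and 2 of Definition 1 give

$$c(p')+c(q')\le2c(w)+2Z\epsilon\|d\|_1\le c(u)+c(u')+2Z\epsilon\|d\|_1-\sigma\|d\|_2^2 .$$

Maximizing over $|d^i|\le D/2$ yields the first two bounds in (8).

The remaining claims concern only $L<\infty$. Write $p'=w+e$, so that $|e^i|\le\epsilon|d^i|$. By convexity,

$$f^i(w^i+e^i)+f^i(w^i-e^i)\le f^i(p^i)+f^i(q^i).$$

By smoothness and convexity,

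$$h(w+e)+h(w-e)\le2h(w)+L\|e\|_2^2\le h(p)+h(q)+L\epsilon^2\|d\|_2^2 .$$

Condition 1 gives $c(q')\le c(w-e)+Z\|p'+q'-2w\|_1$. Condition 2 gives $c(p)+c(q)\le c(u)+c(u')-\sigma(1-\epsilon^2)\|d\|_2^2$. Adding these inequalities over the block, we obtain

$$\Delta\le Z\sum_t\|p'_t+q'_t-2w_t\|_1+\big(L\epsilon^2-\sigma(1-\epsilon^2)\big)\sum_t\|d_t\|_2^2 .\tag{10}$$

Using (7) with $\delta\le\epsilon D/2$ and $1/X\le m/(4D)$ gives the third bound in (8).

Finally, suppose $\epsilon^2\le\sigma/(32\ell)$. Since $\sigma\le2\ell$, we have $\epsilon\le1/4$. Let $\underline d^i=\min_{1\le t\le m}|d^i_t|$. By (10) and the last assertion of Lemma 1,

$$\Delta\le4Z\epsilon\sum_i\underline d^i+\Big(8\ell\epsilon^2-\frac{15\sigma}{16}\Big)\sum_t\|d_t\|_2^2
\le\sum_i\Big(4Z\epsilon\,\underline d^i-\frac{\sigma m}2(\underline d^i)^2\Big).$$

Maximizing over $0\le\underline d^i\le D/2$ gives (9). ∎

We now combine the small swaps into a complete one.

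**Lemma 3.** *Let $u,u'$ be feasible paths over $2nm$ steps, where $n\ge1$. There are feasible paths $y$, from the start of $u$ to the end of $u'$, and $y'$, from the start of $u'$ to the end of $u$, such that*

$$C(y)+C(y')\le C(u)+C(u')+N\mathcal E .$$

*One may take*

$$\mathcal E=E(n)\triangleq\min\Big\{mZD,\ \frac{2mZ^2}{\sigma n},\ ZD+\frac{m\ell D^2}n\Big\}.\tag{11}$$

*If $\sigma>0$, $L<\infty$ and $n\ge4n_0$, where $n_0=\lceil\sqrt{32\ell/\sigma}\,\rceil$, one may instead take*

$$\mathcal E=\frac n{n_0}\,2^{-n/(2n_0)}E(n)+\min\Big\{2ZD,\frac{32Z^2}{\sigma mn}\Big\}.\tag{12}$$

*Proof.* Choose $0=b_0<b_1<\dots<b_n=1$, and put

$$\alpha_j=\frac{b_j^2+b_{j-1}^2}2,\qquad\epsilon_j=\frac{b_j^2-b_{j-1}^2}{b_j^2+b_{j-1}^2}.$$

These numbers lie in $(0,1]$ and satisfy

$$\sum_j\alpha_j\epsilon_j=\frac12,\qquad\alpha_j\epsilon_j^2\le(b_j-b_{j-1})^2.\tag{13}$$

Divide time into $2n$ blocks of $m$ steps. In blocks $j$ and $2n+1-j$, where $j\le n$, construct $p',q'$ with $\epsilon=\epsilon_j$.

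In block $j$, set

$$y=(1-\alpha_j)u+\alpha_jp',\qquad y'=(1-\alpha_j)u'+\alpha_jq'.$$

At the two ends of this block, $(y,y')=(u+b^2d,\ u'-b^2d)$, first with $b=b_{j-1}$ and then with $b=b_j$.

In block $2n+1-j$, set

$$y=(1-\alpha_j)u'+\alpha_jp',\qquad y'=(1-\alpha_j)u+\alpha_jq'.$$

At its two ends, $(y,y')=(u'-b^2d,\ u+b^2d)$, first with $b=b_j$ and then with $b=b_{j-1}$.

The pieces agree at every block boundary, including the middle one, where $y=y'=w$. So $y$ and $y'$ are feasible and have the required endpoints. By convexity, a block with index $j$ contributes excess cost at most $\alpha_j\Delta$. Taking $b_j=j/n$ and using (8) and (13) gives (11).

For (12), let $n_1=\lceil n/2\rceil$ and $b_j=B_j/B_n$, where $B_0=0$ and

$$B_j-B_{j-1}=\begin{cases}1,&j\le n_0,\\ B_{j-1}/n_0,&n_0<j\le n_1,\\ B_{n_1}-B_{n_1-1},&j>n_1.\end{cases}$$

These increments are nondecreasing, and at least $n/2$ of them equal the largest. Hence $b_j-b_{j-1}\le2/n$, and so $\sum_j(b_j-b_{j-1})^2\le2/n$.

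For $j>n_0$ we have $\epsilon_j=\tanh\log(b_j/b_{j-1})\le1/n_0$, so (9) applies. By (13), these blocks contribute at most $N$ times the second term of (12).

For $j\le n_0$, the $\epsilon_j$ are those of the schedule $j/n_0$, and the $\alpha_j$ are those of that schedule multiplied by $b_{n_0}^2$. These blocks therefore contribute at most $Nb_{n_0}^2E(n_0)$. Finally, $E(n_0)\le(n/n_0)E(n)$ and

$$b_{n_0}\le(1+1/n_0)^{-(n_1-n_0)}\le2^{-n/(4n_0)}.$$

This proves (12). ∎

*Completion of the proof.* Every feasible path costs at most $C_{\rm offline}+NZDT$. If $W<4m$, this implies (5). It also implies (4), because then $Q\gtrsim ZD$ and $\rho\lesssim1$.

Assume now that $W\ge4m$, and let $n=\lfloor W/(4m)\rfloor$. Then $n\ge W/(8m)$, $n\asymp W/\tau$ and $v+2nm\le W$.

Let $V_s(x)$ be the least cost of steps $s+1,\dots,T$ starting from $x$. Consider a plan $u$ starting from $x_s$, with $s+W<T$, and let $u'$ be a path attaining $V_s(x_s)$. Apply Lemma 3 on $[s+v,s+v+2nm]$. Extend $y$ backward by $u$, and forward by $u'$ to time $T$. Extend $y'$ backward by $u'$, and forward by $u$ to time $s+W$.

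The extended paths still satisfy $C(y)+C(y')\le C(u)+C(u')+N\mathcal E$. Since $y'$ is feasible for the planning problem, $C(y')\ge C(u)$. Since $y$ begins with the executed actions,

$$\sum_{t=s+1}^{s+v}c_t(x_t)+V_{s+v}(x_{s+v})\le C(y)\le V_s(x_s)+N\mathcal E .$$

There are at most $T/v$ such plans. A plan with $s+W\ge T$ is optimal for the remaining problem and loses nothing. Telescoping gives

$$C_{\mathrm{FHC}(v)}-C_{\rm offline}\le\frac{2T}W\,N\mathcal E.\tag{14}$$

The third entry of (11), with $n\ge W/(8m)$, now gives (5).

For (4), the AM–GM inequality gives $ZD/W\le P+\sigma D^2$. When $\ell<\infty$ we also have $\sigma D^2=\rho^2\ell D^2\tau^2/W^2$. Together with $W\ge\tau$, these facts and (11) imply

$$E(n)/W\lesssim P+(1+\rho^2)Q.\tag{15}$$

When $\ell=\infty$, (15) follows from the first two entries of (11) alone.

If $\rho=0$, then (14) and (15) prove (4). Otherwise $n/n_0\asymp\rho$. If $n<4n_0$, then $\rho\lesssim1$ and (15) again suffices. If $n\ge4n_0$, then (12) and (15) give

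$$\mathcal E/W\lesssim\rho e^{-\rho/K}\big(P+(1+\rho^2)Q\big)+P\lesssim P+Qe^{-\rho/(2K)}.$$

Substituting in (14) proves (4). ∎

### B. Proof of Theorem 2

We use the same costs in every coordinate, so it suffices to treat $N=1$. Translate $\mathscr X$ to $[0,D]$. Put $k=\lceil\tau\rceil\le W$ and $k'=\lfloor\tau/4\rfloor\ge\tau/8$.

Each period consists of $2k$ *cheap* steps with cost $-\varepsilon x$, where $\varepsilon>0$, followed by $k$ steps with cost $Zx$. Use $\lfloor T/(3k)\rfloor\ge1$ periods, and make any remaining steps cheap. Moving to $0$ and staying there shows that $C_{\rm offline}\le0$.

Let $b$ be the last cheap step of a period. For each $e\in\{b-k'+1,\dots,b\}$, a different copy of FHC has a window ending at $e$. The last $k$ steps of that window are cheap, so this copy ascends as fast as possible during them and is at $D$ at time $e$. It is then at least $D-2k'X\ge D/2$ at times $b+1,\dots,b+k'$.

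For linear costs, $C_{\rm AFHC}$ is the average of the costs of the copies. Hence

$$C_{\rm AFHC}\ge\Big\lfloor\frac T{3k}\Big\rfloor\frac{k'}W\cdot\frac{k'ZD}2-\varepsilon DT .$$

Taking $\varepsilon$ small proves the theorem. ∎

### C. Proof of Theorem 4

Center the cube at the origin and put $G=Z/16$.

It suffices to treat $W\ge\tau$ and $T\ge6W$. Indeed, if $W<\tau$, we may give the algorithm lookahead $\lceil\tau\rceil\le T/6$. For that lookahead the bound (6) is $\gtrsim NZDT$, while $P+Q\le2ZD$ for every $W$.

Until the final step we assume $0<\sigma\le Z/(2D)$. We construct two cost sequences that agree for a long time but have different optimal paths.

*1) Patterns.* A *pattern* has a dimension $N_0\le\min\{2,N\}$ and integers $1\le M\le H\le4W$. It consists of:

- vectors $z_0=0,z_1,\dots,z_H\in\mathbb R^{N_0}$;
- vectors $\lambda_1,\dots,\lambda_H\in[0,1]^{N_0}$;
- differentiable convex functions $h_1,\dots,h_H$ on $\mathbb R^{N_0}$, with $L$-Lipschitz gradients and $\nabla h_t(0)=0$.

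From these data define $\nu_1=0$, $u_0=0$, and

$$\nu_{t+1}=\nu_t+\sigma z_t+\nabla h_t(z_t),\qquad
u^i_t-u^i_{t-1}=\begin{cases}-X,&\lambda^i_t>0,\\ X-(z^i_t-z^i_{t-1}),&\lambda_t^i=0.\end{cases}$$

The two optimal paths will be $u$ and $u+z$, and $\nu$ will be the gap between their ramp multipliers while the costs agree. We require, in each coordinate:

- **(P1)** $0\le z_t-z_{t-1}\le2X$, with $z_t-z_{t-1}=2X$ whenever $0<\lambda_t<1$.
- **(P2)** $u_t$ and $u_t+z_t$ lie in $[-D/2,D/2]$.
- **(P3)** $\sigma z_t\le G$ and $\sup\|\nabla h_t\|_\infty\le G$ for $t\le H$, and $0\le\nu_t\le MG$ for $t\le H+1$.
- **(P4)** $\nu_t|\lambda_t-\lambda_{t-1}|\le G$ for $2\le t\le H$.

**Lemma 4.** *Suppose a pattern has $\|z_t\|_2\ge A_0$ for at least $W$ times $t\le H-M-W$. Then every online algorithm has competitive difference $\gtrsim NT\sigma A_0^2$ on $\mathscr C(Z,L,\sigma)$.*

*Proof.* First let $N=N_0$. Put $\lambda_{H+1}=\lambda_H$, $\chi_t=\min\{1,(H+1-t)/M\}$ and $F_t=\frac\sigma2\|\cdot\|_2^2+h_t$. For a bit $\xi\in\{0,1\}$, define

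$$\mu^\xi_t=\chi_t(\xi-\lambda_t)\nu_t\quad\text{(coordinatewise)},$$

$$c^\xi_t(x)=F_t(x-u_t)+\big\langle\mu^\xi_{t+1}-\mu^\xi_t-\nabla F_t(\xi z_t),\,x\big\rangle .$$

These objects have three properties.

(a) By (P3) and (P4), in each coordinate,

$$|\mu^\xi_{t+1}-\mu^\xi_t|\le|\nu_{t+1}-\nu_t|+\nu_{t+1}\big(|\lambda_{t+1}-\lambda_t|+1/M\big)\le4G .$$

The partial derivatives of $c_t^\xi$ on the cube are therefore at most $\sigma D+7G\le Z$ in absolute value. Hence $c^\xi_t\in\mathscr C(Z,L,\sigma)$.

(b) For $t\le H-M$ we have $\chi_t=\chi_{t+1}=1$. The recursion for $\nu$ then gives $c^0_t=c^1_t$.

(c) The path $u+\xi z$ is feasible by (P1) and (P2). We have $\mu^\xi_1=\mu^\xi_{H+1}=0$ and

$$\nabla c^\xi_t(u_t+\xi z_t)=\mu^\xi_{t+1}-\mu^\xi_t .$$

If a coordinate of $\mu^\xi_t$ is negative, then $\xi=0$ and $\lambda_t>0$ there, so that coordinate of the path moves by $-X$ at time $t$. If it is positive, then $\xi=1$ and $\lambda_t<1$ there, so by (P1) it moves by $+X$.

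We now build a random instance with a reference path $x^\star$. In the first $W$ steps, $x^\star$ moves to the origin. There follow $\lfloor(T-W)/(5W)\rfloor\ge T/(12W)$ epochs of $5W$ steps, each with an independent fair bit $\xi$.

The first $H$ steps of an epoch use the costs $c^\xi_t$, the path $x^\star=u+\xi z$ and the multipliers $\mu=\mu^\xi$. In the rest of the epoch $x^\star$ returns to the origin, which is possible since $W\ge\tau$. After the last epoch it stays there. At all steps outside the patterns, set $c_t(x)=\frac\sigma2\|x-x_t^\star\|_2^2$ and $\mu_t=0$, and set $\mu_{T+1}=0$.

Let $x$ be any feasible path, and put $e=x-x^\star$. Summation by parts and (c) give

$$\sum_t\langle\nabla c_t(x^\star_t),e_t\rangle=-\sum_t\langle\mu_t,e_t-e_{t-1}\rangle\ge0 .$$

By strong convexity,

$$C(x)-C_{\rm offline}\ge C(x)-C(x^\star)\ge\frac\sigma2\sum_t\|e_t\|_2^2 .$$

By (b), the online action at a step $t\le H-M-W$ of an epoch is independent of that epoch's bit. At such a step $\mathbb E\|e_t\|_2^2\ge\|z_t\|_2^2/4$. The expected excess cost is therefore $\gtrsim T\sigma A_0^2$, and the same bound holds for some fixed choice of bits.

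For general $N$, repeat the instance on $\lfloor N/N_0\rfloor$ disjoint groups of coordinates. A leftover coordinate has a reference path that moves to $0$ and stays there, with the same quadratic tracking cost. The summed costs remain in $\mathscr C(Z,L,\sigma)$, and the estimates add. ∎

We verify (P2) as follows. In one coordinate, suppose $\bar\lambda_t\in\{0,1\}$ equals $\lambda_t$ whenever $\lambda_t\in\{0,1\}$. Suppose also that the partial sums of $1-2\bar\lambda_t$ are at most $R$ in absolute value. By (P1), the increments of $u+z/2$ are

$$(1-2\bar\lambda_t)\big(X-(z_t-z_{t-1})/2\big).$$

Thus $|u_t+z_t/2|\le RX+z_t/2$, and (P2) holds provided that

$$RX+z_H\le D/2.\tag{16}$$

*2) The zigzag pattern.* Assume $\sigma\ge Z/(16DW)$. Take $N_0=M=1$, $H=4W$, $h_t=0$, and

$$\lambda_t=t\bmod2,\qquad z_t=A\min\{1,t/W\},\qquad A=\frac G{4\sigma W}\le\frac D4 .$$

Condition (P1) holds because $A/W\le X$. Inequality (16) holds with $R=1$ because $\tau\ge4$. Conditions (P3) and (P4) hold because $0\le\nu_t\le\sigma AH=G$. Lemma 4 with $A_0=A$ gives a lower bound of order

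$$\frac{NTZ^2}{\sigma W^2}.\tag{17}$$

*3) Two growing patterns.* Assume $\tau\ge128$. Let $\kappa\ge2$ be a real number satisfying

$$\sigma\kappa^2\le\Lambda\triangleq\max\{2Z/D,\ L/8\}.$$

Put $M=\lfloor\tau/128\rfloor$, so that $D/256\le MX\le D/128$. Use $J=\lceil W/M\rceil+2$ rounds of $2M$ steps. Then $H=2MJ$ satisfies $2W+4M\le H\le4W$. Define

$$A=\min\Big\{MX,\frac G{4\sigma\kappa}\Big\},\qquad a_{-1}=a_0=0,\qquad a_j=A(1-1/\kappa)^{J-j}\quad(1\le j\le J).$$

With $\delta_j=a_j-a_{j-1}$, we have

$$\delta_j\ge a_j/\kappa,\qquad a_1+\dots+a_j\le\kappa a_j.\tag{18}$$

In both patterns below, every coordinate of $z_t$ lies in $[0,A]$, so $\sigma z_t\le G$.

*Slow turns, for $\sigma\kappa^2\le2Z/D$.* Take $N_0=1$, $h_t=0$ and $k_j=\lceil\delta_j/(2X)\rceil\le M$. At step $i\in\{1,\dots,2M\}$ of round $j$, set

$$z=\min\{a_j,\ a_{j-1}+2Xi\},\qquad
\lambda=\begin{cases}\min\{1,i/k_j\},&j\text{ odd},\\1-\min\{1,i/k_j\},&j\text{ even}.\end{cases}$$

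The value of $\lambda$ is fractional only for $i<k_j$, and at those steps $z$ increases by $2X$. This gives (P1). Inequality (16) holds with $\bar\lambda=j\bmod2$ and $R=2M$.

For $t$ in round $j$, (18) gives $0\le\nu_t\le\nu_{t+1}\le2M\sigma\kappa a_j\le MG$, which proves (P3). Condition (P4) follows from

$$\nu_t|\lambda_t-\lambda_{t-1}|\le2M\sigma\kappa a_j\cdot\frac{2X}{\delta_j}\le4\sigma\kappa^2MX\le G .$$

*The relay, for $\sigma\kappa^2\le L/8$.* Here $L>0$, so $N\ge2$, and we take $N_0=2$. Coordinate 1 is the *leader* in odd rounds, and coordinate 2 is the leader in even rounds. The other coordinate is the *follower*.

In round $j$, the follower's $z$ stays at $a_{j-1}$. The leader's $z$ rises linearly from $a_{j-2}$ to $a_j$ in the first $M$ steps and then stays there. Each $\lambda^i$ starts at $0$. It switches between $0$ and $1$ at the first step of every round $j\ge2$ in which $i$ leads. Since $A\le MX$, (P1) holds, and (16) holds with $R=4M$.

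Let $S_j$ be the follower's $\nu$ at the first step of round $j$, and put $g_j=S_j/M+2\sigma a_{j-1}$. Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(r)=\operatorname{med}(-1,r,1)$. Take $h_t=0$ in the first $M$ steps of the round. In the last $M$ steps take

$$h_t(x)=g_j\delta_j\,\psi\Big(\frac{x^{\rm lead}-x^{\rm follow}}{\delta_j}\Big).$$

At those steps, $\nabla h_t(z_t)$ equals $+g_j$ in the leader's coordinate and $-g_j$ in the follower's.

We claim that each round starts with the leader's $\nu$ equal to zero and with $S_j\ge0$. This holds for $j=1$. If it holds for $j$, then $g_j\ge0$ and the leader's $\nu$ is nondecreasing during the round. The follower's $\nu$ rises to $S_j+M\sigma a_{j-1}$ and then falls linearly, reaching zero at the first step of round $j+1$. This proves the claim. It also shows that $\nu\ge0$ and that each $h_t$ is convex. Since $\lambda^i$ changes only when $\nu^i=0$, (P4) holds.

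The coupling cancels in $\nu^1+\nu^2$. By (18), this sum is at most $4M\sigma\kappa a_j\le MG$ up to the first step after round $j$. The leader gains at least $Mg_j$ during round $j$, so

$$g_j\le4\sigma\kappa a_j\le G .$$

This proves (P3). The Lipschitz constant of $\nabla h_t$ is at most $2g_j/\delta_j\le8\sigma\kappa^2\le L$, as required.

At least one of the two patterns applies. In both, $\|z_t\|_2\ge a_1\ge Ae^{-2J/\kappa}$ for $2M<t\le2M+W$, and these times satisfy $t\le H-M-W$. Since $J\lesssim W/\tau$, Lemma 4 gives a lower bound of order

$$NT\min\Big\{\sigma D^2,\frac{Z^2}{\sigma\kappa^2}\Big\}\exp\Big(-\frac{KW}{\kappa\tau}\Big).\tag{19}$$

*4) Choice of parameters.* Now let $0\le\sigma\le Z/(2D)$ be as in the theorem. Increasing $\sigma$ shrinks the class. We may therefore apply (17) and (19) with any positive $\sigma'\in[\sigma,Z/(2D)]$ that meets their hypotheses.

Taking $\sigma'=\max\{\sigma,Z/(16DW)\}$ in (17) gives a lower bound $\gtrsim NTP$. If $\tau<128$, this finishes the proof, since $Q\le\tau^2P$.

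If $\tau\ge128$, let

$$\kappa=\min\big\{2W/\tau,\ \sqrt{\Lambda/\sigma}\big\}\ge2,$$

and let $\sigma'$ be the point of $[\sigma,\Lambda/\kappa^2]$ nearest to $Z/(\kappa D)$. Then $\sigma'\kappa^2\le\Lambda$ and

$$\min\Big\{\frac Z{\kappa D},\frac\Lambda{\kappa^2}\Big\}\le\sigma'\le\max\Big\{\sigma,\frac Z{\kappa D}\Big\}\le\frac Z{2D}.$$

Since $\Lambda\ge\ell/9$ and $\kappa\le2W/\tau$, it follows that

$$\min\Big\{\sigma'D^2,\frac{Z^2}{\sigma'\kappa^2}\Big\}\ge\min\Big\{\frac{ZD}\kappa,\frac{\Lambda D^2}{\kappa^2},\frac{Z^2}{\sigma\kappa^2}\Big\}\gtrsim Q .$$

Also $W/(\kappa\tau)\le\frac12+3\rho$. Thus (19) gives a lower bound $\gtrsim NTQe^{-K\rho}$. The larger of the two lower bounds is at least half their sum, which proves (6). ∎

### D. Proof of Theorem 3

If $W<2\lceil\tau\rceil$, the trivial bound $ZD_1T$ suffices. Otherwise, any two points of $\mathscr X$ are joined by a feasible straight path of $\lceil\tau\rceil\le W-v$ steps. Two paths can therefore swap ends at excess cost at most $2ZD_1\lceil\tau\rceil$. The argument leading to (14), with this quantity in place of $N\mathcal E$, gives the upper bound.

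For the lower bound, use the instances of Theorem 4 with $N=2$, $L=\infty$ and $\sigma=0$. Every cost there has the form

$$f^1(x^1)+f^2(x^2)+g(x^1-x^2),$$

with convex summands satisfying $|(f^i)'|\le Z$ and $|g'|\le Z/16$.

On the stated set, this cost equals the separable function $f^1(x^1)+f^2(x^2)+g(2x^3)$. The bounds and the ramp constraint on $x^3$ follow from those on $x^1$ and $x^2$. The two problems are therefore equivalent, and (6) gives the claim. ∎
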